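# Exact $L^p$ rates for a continuous-discrete density with ordered or unordered categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)$ take values in $[0,1]\times\{1,\dots,m\}$. Suppose that its law arises from a bounded density in a ball of the Besov space $B^s_{r,q}([0,1]^2)$ by grouping the second coordinate into $m$ equal cells. For $s>0$, $1\le p,r<\infty$ and $1\le q\le\infty$, we determine the minimax $L^p$ risk from $n$ observations, up to constants independent of $n$ and $m$. We do so for every $m$ when the order of the categories is known, and for $m\le n^\gamma$, $\gamma<1$, when it is unknown. Both rates are attained adaptively, given upper bounds for $s$ and for the density. For fixed $m$, this removes the logarithmic loss in a theorem of Hu, Zeng and Wang, and improves their rate by a power of $n$ when $p>r(2s+1)$.

**Keywords:** Continuous-discrete density; Besov spaces; Unknown permutation; Thresholding; Minimax rate

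## 1 Introduction

### 1.1 Introduction

Many data sets pair a measurement with a label, such as a lifetime with a cause of failure. Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ is continuous and $Y\in\{1,\dots,m\}$. The function to be estimated is
$$f(x,v)=\frac{\partial}{\partial x}P(X\le x,\ Y=v).$$

Chesneau, Dewan and Doosti [3] studied wavelet estimators of $f$ under $L^2$ risk. Hu, Zeng and Wang [14] treated $L^p$ risk. They interpolate $f$ by a function $f_*(x,y)=\sum_v u(y,v)f(x,v)$, assumed to be compactly supported and to lie in a ball of $B^s_{r,q}(\mathbb R^2)$. If $X$ has a bounded density and either $r\ge p$ or $s>2/r$, their adaptive estimator satisfies
$$E\|\hat f-f_*\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}{n}\Big)^{p\min\{\frac{s}{2s+1},\,\alpha_2\}},\qquad \alpha_d:=\frac{s-d/r+d/p}{2(s-d/r)+1}.\tag{1.1}$$
They also state a lower bound with the same power of $n$. In both papers $m$ is fixed.

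For fixed $m$, Efromovich [7] showed that the optimal quadratic rate is that of the continuous component. Following Hall and Titterington [13], Norets and Pelenis [19] let $m$ grow with $n$. For ordered categories and anisotropic Hölder classes, they found the total variation rate up to a logarithm. Labels such as causes of failure, however, come with no order. Smoothness or monotonicity up to an unknown permutation has been studied under quadratic loss for graphons, matrices and tensors [8, 9, 17]. We know of no corresponding result for Besov classes and $L^p$ loss.

This paper gives the exact order of the $L^p$ risk as a function of $n$ and $m$. It covers ordered categories for every $m$, and unordered categories for $m\le n^\gamma$. For fixed $m$, the result improves (1.1) throughout its range, and shows that the exponent $\alpha_2$ is not optimal when $p>r(2s+1)$. For these $p$ and $s>2/r$, that exponent turns out to be exact for many unordered categories, with $n/m$ in place of $n$.

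### 1.2 Notations and definitions

Throughout, $1\le p,r<\infty$, $1\le q\le\infty$, $H,M>1$, $0<\gamma<1$, and $0<s<k$ with $k$ an integer. The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on these parameters, but not on $n$ or $m$ unless $m$ is said to be fixed. We assume that $n$ exceeds a constant of the same kind. Put
$$s_d:=(s-d/r)_+,\qquad p_*:=r(2s+1),\qquad 1/\kappa:=(1-r/q)_+ .$$
For a finite nonnegative sequence $x$, Hölder's inequality and its equality case give
$$\|x\|_\kappa=\max\Big\{\sum_j\epsilon_j^rx_j:\ \epsilon_j\ge0,\ \|\epsilon\|_q\le1\Big\}.\tag{1.2}$$

For functions on $[0,1]^2$, let $|F|_{k,r}:=\sum_{|\alpha|=k}\|\partial^\alpha F\|_r$ and
$$\mathcal K_j(G):=\inf_{F\in W^k_r}\big\{\|G-F\|_r+2^{-jk}|F|_{k,r}\big\},\qquad \|G\|_{B^s_{r,q}}:=\|G\|_r+\big\|(2^{js}\mathcal K_j(G))_{j\ge0}\big\|_q .$$
This is equivalent to the usual Besov norm [15]. In particular, $B^s_{r,q}=(L^r,W_r^k)_{s/k,q}$, as on $\mathbb R^2$.

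**Lemma 1.1** (Bramble–Hilbert, see [2, Chap. 4]). *Let $Q$ be a rectangle with side lengths in $[h/2,2h]$, and let $F\in W^k_r(Q)$. Then some polynomial $\Pi$ of degree less than $k$ satisfies $\|F-\Pi\|_r\lesssim h^k|F|_{k,r}$, with both sides computed on $Q$.*

**The classes.** Let $\nu$ be the uniform probability measure on $[0,1]\times\{1,\dots,m\}$. Norms of functions on this set refer to $\nu$. We estimate $g:=mf$, the density of $(X,Y)$ with respect to $\nu$. With $I_v:=((v-1)/m,v/m]$, define
$$(\mathcal AG)(x,v):=m\int_{I_v}G(x,y)\,dy .$$
The ordered class, which uses the latent variable representation of [19], is
$$\mathcal O_m:=\{\mathcal AG:\ G\text{ is a probability density on }[0,1]^2,\ G\le M,\ \|G\|_{B^s_{r,q}}\le H\}.$$
The unordered class is
$$\mathcal U_m:=\{(x,v)\mapsto g(x,\sigma(v)):\ g\in\mathcal O_m,\ \sigma\text{ a permutation of }\{1,\dots,m\}\}.$$
The minimax risk over a class $\mathcal F$ is $\mathcal R_n(\mathcal F):=\inf_{\hat g}\sup_{g\in\mathcal F}E\|\hat g-g\|_p^p$.

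**Projections.** Set $L_j:=\min\{2^j,m\}$ and $D_j:=2^jL_j$. The *groups* of level $j$ are the nonempty sets $\{v:(l-1)2^{-j}<v/m\le l2^{-j}\}$. There are $L_j$ of them, each of size between $m/(2L_j)$ and $2m/L_j$. A *cell* is the product of a dyadic interval of length $2^{-j}$ and a group.

Let $V_j$ consist of the functions that, on each cell, are polynomials of degree less than $k$ in each of $x$ and $v$. These nested spaces are a semi-discrete form of Alpert's multiwavelet spaces [1]. Define $\bar V_j\supset V_j$ in the same way, with single categories in place of groups. The orthogonal projections onto $V_j$ and $\bar V_j$, and also their kernels, are denoted by $P_j$ and $\bar P_j$.

**The rates.** Let $j_0$ be the largest $j\ge0$ with $D_j2^{2js}\le n$. Put
$$a_j:=\min\{1,2^{-js}D_j^{1/r}\},\qquad t_j:=\sqrt{\frac{(j-j_0+1)D_j}{n}},\qquad w_j:=t_j^{p-r}2^{-jsr},$$
where $t_j$ and $w_j$ are defined for $j\ge j_0$. Let $j_1$ be the largest $j$ with $t_j\le a_j$, and define
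$$\Psi:=\|(w_j)_{j_0\le j\le j_1}\|_\kappa .$$
When $m\le n^\gamma$, put also
$$\eta:=\frac{m\ln n}{n},\qquad \bar t_j:=\sqrt{2^j\eta},\qquad \bar w_j:=\bar t_j^{\,p-r}2^{-jsr}.$$
Let $j_2$ be the largest $j$ with $\bar t_j\le2^{-js_1}$, and $j_3$ the largest $j$ with $\bar t_j\le a_j$. Define
$$\Phi:=\eta^{p/2}+\eta\,\bar t_{j_2}^{\,p-2}+\|(\bar w_j)_{j_2\le j<j_3}\|_\kappa ,$$
where an empty sequence has norm zero.

*Remark 1.1.* We have $a_j=\min\{2^{-js_2},m^{1/r}2^{-js_1}\}\ge2^{-js_1}$. Thus $j_2\le j_3$, with equality if $s\le1/r$. Also $2^{-s}\le a_{j+1}/a_j\le1$ and $\sqrt2\le t_{j+1}/t_j\le\sqrt8$. Hence
$$t_{j_0}\sim2^{-j_0s},\qquad t_{j_1}\sim a_{j_1},\qquad \bar t_{j_2}\sim2^{-j_2s_1},\qquad\bar t_{j_3}\sim a_{j_3},$$
$$\sum_{j_0\le j\le j_1}t_j/a_j\lesssim1,\qquad\sum_{0\le j\le j_3}\bar t_j/a_j\lesssim1.\tag{1.3}$$
Finally, $2^{j_0}\gtrsim n^{1/(2s+2)}$, $t_{j_0}/a_{j_0}\le2^{-j_0(s-s_1)}$ and $2^{j_1}\le n$. Since $s_1<s$, it follows that
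$$j_1-j_0\sim\ln n.\tag{1.4}$$

### 1.3 Main results

The estimators are built in two steps. Let $T$ be a sufficiently large constant depending only on $k,M,p$. Write $\operatorname{soft}_\lambda(x):=\operatorname{sgn}(x)(|x|-\lambda)_+$ and $n_1:=\lceil n/2\rceil$.

**Thresholding.** Choose a starting level $j_*$, increasing thresholds $\lambda_j$, and one of the families $(P_j)$, $(\bar P_j)$. Let $\hat p_j(z):=n_1^{-1}\sum_{i\le n_1}P_j(z,Z_i)$, or the same with $\bar P_j$. Set
$$\hat g_{j_*}:=\hat p_{j_*},\qquad \hat g_j:=\hat g_{j-1}+\operatorname{soft}_{T\lambda_j}(\hat p_j-\hat g_{j-1}).\tag{1.5}$$
Stop at the last $j$ with $\lambda_j\le1$, and truncate the result to $[0,M]$. We use three versions.

| Estimator | Projections | $j_*$ | $\lambda_j^2$ |
|---|---|---|---|
| $\hat g^{\,i}$, for $D_i\le n$ | $P_j$ | $i$ | $(j-i+1)D_j/n$ |
| $\bar g^{\rm ord}$ | $P_j$ | $0$ | $D_j\ln n/n$ |
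| $\bar g^{\rm un}$ | $\bar P_j$ | $0$ | $2^j\eta$ |

For a permutation $\sigma$, let $\hat g^{\,i,\sigma}(x,v)$ be $\hat g^{\,i}$ computed from the data $(X_l,\sigma(Y_l))$ and evaluated at $(x,\sigma(v))$.

**Selection and correction.** This step takes a finite family $\mathcal C$ of candidates, a reference estimator $\bar g$ and a number $\varepsilon>0$. Put $\Lambda:=T\sqrt\varepsilon$ and
$$\tau(h,\Lambda):=\min\{\tau\ge0:\|\operatorname{soft}_\tau(h)\|_2\le\Lambda\}.$$
Let $h^\circ:=|h|$ if $p\le2$, and $h^\circ:=\min\{|h|,\tau(h,\Lambda)\}$ if $p>2$. If $\|h\|_{\min\{p,2\}}>\Lambda$, define
$$d_h:=\Big(\int h^2(h^\circ)^{p-2}d\nu\Big)^{1/p},\qquad\varphi_h:=d_h^{1-p}\,h\,(h^\circ)^{p-2},$$
where the products are zero at points with $h=0$. Otherwise set $d_h:=0$ and $\varphi_h:=0$. Let $\tilde g$ minimize over $g'\in\mathcal C$ the criterion
$$\Gamma(g'):=\max_{g''\in\mathcal C}\Big\{\Big|\int g'\varphi_{g'-g''}\,d\nu-\frac1{n-n_1}\sum_{i>n_1}\varphi_{g'-g''}(Z_i)\Big|-\frac{d_{g'-g''}}4\Big\}.$$
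The output is $\hat g:=\tilde g$ if $p\le2$. If $p>2$, it is
$$\hat g:=\tilde g-\operatorname{soft}_{\hat\tau}(\tilde g-\bar g),\qquad\hat\tau:=\tau(\tilde g-\bar g,2\Lambda).\tag{1.6}$$
The choice $(\mathcal C,\bar g,\varepsilon)=(\{\hat g^{\,i}\},\bar g^{\rm ord},\ln n/n)$ defines $\hat g^{\rm ord}$. The choice $(\{\hat g^{\,i,\sigma}\},\bar g^{\rm un},\eta)$ defines $\hat g^{\rm un}$. Neither estimator depends on $s,r,q,H$ or $\gamma$.

We state the lower bounds first.

**Theorem 1.1.** *For every $m\ge1$, $\mathcal R_n(\mathcal O_m)\gtrsim\Psi$. For $1\le m\le n^\gamma$, $\mathcal R_n(\mathcal U_m)\gtrsim\Psi+\Phi$.*

The next two theorems show that both bounds are attained.

**Theorem 1.2.** *For every $m\ge1$, each of the estimators $\hat g=\hat g^{\,j_0}$ and $\hat g=\hat g^{\rm ord}$ satisfies*
$$\sup_{g\in\mathcal O_m}E\|\hat g-g\|_p^p\lesssim\Psi .$$

**Theorem 1.3.** *For $1\le m\le n^\gamma$,*
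$$\sup_{g\in\mathcal U_m}E\|\hat g^{\rm un}-g\|_p^p\lesssim\Psi+\Phi .$$

Now consider the setting of [14], with the range of $X$ rescaled to $[0,1]$. The weights $u(\cdot,v)$ used there belong to $C_c^\infty(\mathbb R)$ and satisfy $u(v',v)=1_{\{v'=v\}}$ at integers $v'$. Let $\mathcal S$ be the class of $f$ such that $\|f_*\|_{B^s_{r,q}(\mathbb R^2)}\le H$ and the density of $X$ is at most $M$.

**Corollary 1.1.** *Fix $m$. Let $\hat f_*(x,y):=m^{-1}\sum_vu(y,v)\hat g^{\rm ord}(x,v)$, where $\hat g^{\rm ord}$ is built with $2mM$ in place of $M$. Then*
$$\sup_{f\in\mathcal S}E\|\hat f_*-f_*\|_p^p\lesssim\begin{cases}n^{-\frac{sp}{2s+1}},&p<p_*,\\[2pt] (\ln n/n)^{\frac{sp}{2s+1}}(\ln n)^{(1-r/q)_+},&p=p_*,\\[2pt] (\ln n/n)^{\frac{ps_1+\min\{1,sr\}}{2s_1+1}},&p>p_*.\end{cases}$$
*If $H$ and $M$ are large enough, this is the order of the minimax risk over $\mathcal S$.*

*Remark 1.2.* Each of these rates is of smaller order than (1.1), and no condition on $s>0$ is needed. For $s>2/r$ and $p>p_*$, the rate is $(\ln n/n)^{p\alpha_1}$. Here $\alpha_1>\alpha_2$, because
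$$\frac{s}{2s+1}-\alpha_d=\frac{d\,(p-p_*)}{p\,p_*\,(2s+1-2d/r)} .$$
So for these $p$ the second term of the lower bound in [14, Theorem 3.1] is not valid on $\mathcal S$. The test functions in its proof are general bivariate densities and are not of the form $f_*$. The powers of $n$ in Corollary 1.1 are the familiar univariate ones [6, 11]. The main new content of Theorems 1.1–1.3 is the dependence on $m$ and on knowledge of the order.

**Corollary 1.2.** *Let $s>2/r$ and $1\le m\le n^\gamma$. Then*
$$\mathcal R_n(\mathcal U_m)\sim\begin{cases}\Psi+\eta^{\,p\min\{1/2,\,\alpha_1\}},&p<p_*,\\[2pt] \eta^{sr}(\ln n)^{(1-r/q)_+},&p=p_*,\\[2pt] \min\big\{m^{\frac{p-p_*}{p_*-2}}\eta^{p\alpha_1},\ \eta^{p\alpha_2}\big\},&p>p_*.\end{cases}$$
*To evaluate the first line, put $m_0:=n^{1/(2s+2)}$ and $m_1:=(n/\ln n)^{1/(2s_2+2)}$, and let $p<p_*$. If $p<r(s+1)$ or $m\le m_0$, then*
$$\Psi\sim\min\big\{n^{-\frac{sp}{2s+2}},\ (m/n)^{\frac{sp}{2s+1}}\big\}.$$
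*Otherwise, with $\bar m:=\min\{m,m_1\}$ and $\ell:=\ln(e\bar m/m_0)$,*
$$\Psi\sim\bar m^{\,p-r(s+1)}(\ell/n)^{\frac{p-r}2}\ \ell^{\,(1-r/q)_+1_{\{p=r(s+1)\}}}.$$

*Remark 1.3.* Keep the assumptions of Corollary 1.2. For $p=2$, not knowing the order adds $m\ln n/n$ to the risk, a term of the kind found in [8, 9, 17]. It leaves the rate unchanged exactly when $m\ln n\lesssim n^{1/(s+1)}$. For $p>2$, the added term exceeds $\eta^{p/2}$ by a power of $n$. In particular, the sparse exponent $\alpha_1$ appears already for $2<p<p_*$. For $p>p_*$ and $m\ge m_1$, the risk is of order $(m\ln n/n)^{p\alpha_2}$, with the exponent of [14].

*Remark 1.4.* Thresholds growing like $\sqrt{j-j_0}$ are due to Delyon and Juditsky [4]; see [16] for adaptation. The recursion (1.5) and its analysis follow the pointwise methods of [12, 18]. The criterion $\Gamma$ is of the type introduced by Devroye and Lugosi [5] and Goldenshluger [10]. The latter showed that selection in $L^p$ can be costly for $p>2$. The truncated probes $\varphi_h$ and the correction (1.6) serve to keep this cost at the optimal order. Since $\hat g^{\rm un}$ searches over all permutations, we make no claim of computational efficiency for it.

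## 2 Some lemmas

The first three lemmas are used for the upper bounds, and the remaining ones for the lower bounds.

**Lemma 2.1.** (i) *The kernels $P_j(z,z')$ and $\bar P_j(z,z')$ vanish unless $z,z'$ lie in the same cell of the respective partition. Moreover, $|P_j(z,z')|\lesssim D_j$ and $|\bar P_j(z,z')|\lesssim m2^j$.*

(ii) *Let $g\in\mathcal O_m$ and $b_j:=\sup_{l\ge j}\max\{|P_lg-g|,|\bar P_lg-g|\}$. Then $\|b_j\|_\infty\lesssim a_j$, and $\|b_j\|_r\le e_j2^{-js}$ for a sequence with $\|e\|_q\lesssim1$.*

*Proof.* (i) For a polynomial $\Pi$ of degree less than $k$, the maximum of $\Pi^2$ over an interval is at most a constant times its mean. The same holds over $L$ consecutive integers, uniformly in $L$. Indeed, this is trivial for bounded $L$. For large $L$ it follows, after rescaling, from the convergence of Riemann sums on a finite-dimensional space.

Applying this in each variable gives $h(z)^2\lesssim D_j\|h\|_2^2$ for $h\in V_j$, that is, $P_j(z,z)\lesssim D_j$. The projection acts on each cell separately, and Cauchy–Schwarz bounds the kernel off the diagonal. The proof for $\bar P_j$ is the same.

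(ii) By (i), the projections are uniformly bounded on $L^r$ and $L^\infty$, and
$$\|h\|_\infty\lesssim D_j^{1/r}\|h\|_r\qquad(h\in V_j).\tag{2.1}$$
Write $g=\mathcal AG$. Replacing each $v$ by $I_v$ turns the cells into rectangles that partition the square. If $2^j>m$, divide each $I_v$ further into $\lceil2^j/m\rceil$ equal parts. All side lengths then lie in $[2^{-j-1},2^{1-j}]$.

By Lemma 1.1, each $F\in W_r^k$ has a piecewise polynomial approximation $\Pi$ with $\|F-\Pi\|_r\lesssim2^{-jk}|F|_{k,r}$. The operator $\mathcal A$ is a contraction in $L^r$, and $\mathcal A\Pi\in V_j$. Hence
$$\|g-P_jg\|_r\lesssim\mathcal K_j(G)\lesssim2^{-js}.$$
Now (2.1) gives $\|P_{l+1}g-P_lg\|_\infty\lesssim D_l^{1/r}2^{-ls}$. Sum over $l\ge j$, using $D_l\le4^l$ or $D_l\le m2^l$. This bounds $\|g-P_jg\|_\infty$ by a multiple of $2^{-js_2}$ if $s_2>0$, and of $m^{1/r}2^{-js_1}$ if $s_1>0$. If $s_2=0$ or $s_1=0$, the corresponding bound follows from $g\le M$. Thus $\|g-P_jg\|_\infty\lesssim a_j$.

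Since $V_j\subset\bar V_j$, both approximation bounds also hold for $\bar P_j$. Take $e_j:=C2^{js}\sum_{l\ge j}\mathcal K_l(G)$. Young's convolution inequality gives $\|e\|_q\lesssim1$. ∎

The next two lemmas rely on the following bound.

**Bernstein's inequality** (see [14, Sect. 2]). *If $\zeta_1,\dots,\zeta_N$ are i.i.d. and centered, with $E\zeta_1^2\le V$ and $|\zeta_1|\le b$, then for $x>0$,*
$$P\Big(\Big|\frac1N\sum_i\zeta_i\Big|>x\Big)\le2\exp\Big(-\frac{Nx^2}{2(V+bx/3)}\Big).$$

**Lemma 2.2.** *Let $\check g$ be one of $\hat g^{\,j_0}$, $\bar g^{\rm ord}$ and $\bar g^{\rm un}$, with $m\le n^\gamma$ in the last case. Let $j_*$ and $\lambda_j$ be its starting level and thresholds, and let $j^*$ be the largest $j$ with $\lambda_j\le a_j$. There is a constant $C_0$ such that, for $g\in\mathcal O_m$ and $j_*\le i\le j^*$,*
$$E\big\|(|\check g-g|-C_0\lambda_i)_+\big\|_p^p\lesssim\lambda_{j_*}^p+\big\|(\lambda_j^{p-r}2^{-jsr})_{i\le j<j^*}\big\|_\kappa .$$

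*Proof.* Let $\Delta_j:=m2^j$ for $\bar g^{\rm un}$, and $\Delta_j:=D_j$ otherwise. At all levels used in (1.5),
$$\lambda_j\le1,\qquad \lambda_{j+1}\le\sqrt8\,\lambda_j,\qquad n\lambda_j^2/\Delta_j\ge(j-j_*+1)/2 .$$
Put $\xi_j:=\hat p_j-E\hat p_j$. By Lemma 2.1(i), the summands of $\hat p_j(z)$ have absolute values and second moments bounded by $C\Delta_j$. For $y\ge1$, Bernstein's inequality gives
$$P(|\xi_j(z)|>y\lambda_j)\le2e^{-cy(j-j_*+1)},$$
where $c>0$ depends only on $k$ and $M$. Let $\Xi:=\max_j(|\xi_j|-T\lambda_j)_+$, the maximum being over the levels used. Integrating the tails, we obtain for $T$ large enough
$$E\|\Xi\|_p^p\lesssim\lambda_{j_*}^p\sum_{l\ge0}8^{lp/2}e^{-cT(l+1)}\lesssim\lambda_{j_*}^p.\tag{2.2}$$

At each point, $\hat g_l$ is the element of $J_l:=[\hat p_l-T\lambda_l,\hat p_l+T\lambda_l]$ nearest to $\hat g_{l-1}$. It lies between $\hat g_{l-1}$ and any given element of $J_l$. Hence
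$$|\hat g_l-g|\le\max\{|\hat g_{l-1}-g|,\ \operatorname{dist}(g,J_l)\}.$$
Fix $j_*\le j\le j^*$. We have $|\hat g_j-g|\le2T\lambda_j+b_j+\Xi$, and $\operatorname{dist}(g,J_l)\le b_j+\Xi$ for $l>j$. Truncation does not increase the error, so
$$|\check g-g|\le U+\Xi,\qquad U:=\min_{j_*\le j\le j^*}(2T\lambda_j+b_j).$$

Since $a_{j^*}\sim\lambda_{j^*}$, Lemma 2.1 gives $U\le C_0\lambda_{j^*}$ for some constant $C_0\ge2T+1$. By Markov's inequality,
$$\nu(U>C_0\lambda_j)\le\nu(b_j>\lambda_j)\le e_j^r2^{-jsr}\lambda_j^{-r}.$$
Consequently,
$$\|(U-C_0\lambda_i)_+\|_p^p\le\sum_{i\le j<j^*}(C_0\lambda_{j+1})^p\,\nu(U>C_0\lambda_j)\lesssim\sum_{i\le j<j^*}e_j^r\lambda_j^{p-r}2^{-jsr}.$$
The claim follows from (1.2) and (2.2). ∎

**Lemma 2.3.** *Let $g\le M$. Suppose that $\bar g$ and the members of $\mathcal C$ take values in $[0,M]$ and depend only on $Z_1,\dots,Z_{n_1}$. Suppose also that $n\varepsilon\ge\ln n$ and $\ln\#\mathcal C\le2n\varepsilon$. Put $R:=\min_{g'\in\mathcal C}\|g'-g\|_p$. If $p\le 2$, then*
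$$E\|\hat g-g\|_p^p\lesssim ER^p+\varepsilon^{p/2}.$$
*If $p>2$, then for every $\theta\ge0$,*
$$E\|\hat g-g\|_p^p\lesssim ER^p+\varepsilon^{p/2}+\varepsilon\theta^{p-2}+E\|(|\bar g-g|-\theta)_+\|_p^p .$$

*Proof.* **The probes.** Let $|h|\le M$, and let $p'$ be the conjugate exponent of $p$. We claim that
$$\int h\varphi_h\,d\nu=d_h,\qquad\|\varphi_h\|_{p'}\le1,\qquad\|\varphi_h\|_2\le\frac{d_h}\Lambda,\qquad\|\varphi_h\|_\infty\le\frac{Md_h}{\Lambda^2}.\tag{2.3}$$
The identity is immediate, and we may assume $d_h>0$. If $p\le2$, then $\Lambda<d_h=\|h\|_p\le M$. Thus $\|\varphi_h\|_2\le\|\varphi_h\|_{p'}=1$ and $\|\varphi_h\|_\infty\le(M/d_h)^{p-1}\le M/d_h$, which gives (2.3).

If $p>2$, then $\tau:=\tau(h,\Lambda)$ is positive and $\|\operatorname{soft}_\tau(h)\|_2=\Lambda$. Hence
$$d_h^p\ge\tau^{p-2}\int_{|h|>\tau}h^2\,d\nu\ge\tau^{p-2}\Lambda^2 .$$
The last two bounds in (2.3) now follow from $\|\varphi_h\|_2^2\le\tau^{p-2}d_h^{2-p}$ and $\|\varphi_h\|_\infty\le M\tau^{p-2}d_h^{1-p}$. Since $h^\circ\le|h|$ and $p'<2$, we also have $|h(h^\circ)^{p-2}|^{p'}\le h^2(h^\circ)^{p-2}$. This gives $\|\varphi_h\|_{p'}\le1$.

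**Selection.** Condition on $Z_1,\dots,Z_{n_1}$. Let $\mathcal E$ be the event that, for every difference $h$ of two candidates,
$$\Big|\frac1{n-n_1}\sum_{i>n_1}\varphi_h(Z_i)-\int g\varphi_h\,d\nu\Big|\le\frac{d_h}4 .$$
By (2.3), Bernstein's inequality and $n-n_1\ge n/3$,
$$P(\mathcal E^c)\le2\exp\Big(4n\varepsilon-\frac{T^2n\varepsilon}{120M}\Big)\le2n^{-p},$$
provided $T^2\ge120M(p+4)$. Since $0\le\hat g\le M$, the event $\mathcal E^c$ contributes $O(\varepsilon^{p/2})$ to the risk. From now on we work on $\mathcal E$.

Let $g^\star\in\mathcal C$ attain $R$. Hölder's inequality gives $\Gamma(\tilde g)\le\Gamma(g^\star)\le R$. Take $h:=\tilde g-g^\star$. As $\varphi_{-h}=-\varphi_h$,
$$d_h=\int h\varphi_h\,d\nu\le\Gamma(\tilde g)+\Gamma(g^\star)+d_h/2 .$$
Thus $d_h\le4R$. If $p\le2$, then $\|\tilde g-g\|_p\le5R+\Lambda$, which proves the first assertion.

If $p>2$, then $\|h^\circ\|_p\le d_h$ and $|h|=h^\circ+|\operatorname{soft}_{\tau(h,\Lambda)}(h)|$. So there are nonnegative functions $h_1,h_2$ with
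$$|\tilde g-g|\le h_1+h_2,\qquad\|h_1\|_p\le5R,\qquad\|h_2\|_2\le\Lambda .$$

**Correction.** Put $h_3:=h_1+(|\bar g-g|-\theta)_+$, and define $\tau_0\ge0$ by $\Lambda^2\tau_0^{p-2}=\|h_3\|_p^p$. Then $\|(h_3-\tau_0)_+\|_2\le\Lambda$. Since $|\tilde g-\bar g|\le\theta+h_3+h_2$, it follows that $\hat\tau\le\theta+\tau_0$.

By (1.6), $|\hat g-\bar g|\le\hat\tau$ and $\|\hat g-\tilde g\|_2\le2\Lambda$. Comparing $\hat g$ with each of $\bar g$ and $\tilde g$ gives
$$|\hat g-g|\le h_3+\min\{2\theta+\tau_0,\ h_2+|\hat g-\tilde g|\}.$$
The $p$th power of the minimum has integral at most $9\Lambda^2(2\theta+\tau_0)^{p-2}$. Therefore $\|\hat g-g\|_p^p\lesssim\|h_3\|_p^p+\Lambda^2\theta^{p-2}$ on $\mathcal E$. Taking expectations finishes the proof. ∎

**Lemma 2.4.** *If $m\le\min\{n^\gamma,n^{1/(2s+2)}\}$, then $\Phi\lesssim\Psi$.*

*Proof.* Here $2^{j_0}\ge m/2$. Thus $D_j\sim m2^j$ for $j\ge j_0$, and $2^{j_0}\sim(n/m)^{1/(2s+1)}$. In particular, $\eta^{p/2}\lesssim t_{j_0}^p\le w_{j_0}$.

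Since $2^{j_2}\sim\eta^{-1/(2s_1+1)}$ and $s_1<s$, we have $j-j_0\sim\ln n$ for $j_2\le j\le j_3$. So $t_j\sim\bar t_j$ and $w_j\sim\bar w_j$ in this range. Then $t_{j_3}\lesssim a_{j_3}$, which forces $j_3\le j_1+O(1)$. Consecutive $w_j$ are comparable, so $\|(\bar w_j)_{j_2\le j\le j_3}\|_\kappa\lesssim\Psi$. Finally, $\eta\bar t_{j_2}^{\,p-2}=2^{-j_2}\bar t_{j_2}^{\,p}\le\bar w_{j_2}$. ∎

For the lower bounds, fix a smooth density $g_0$ on $[0,1]$ that equals $1$ on $[1/4,3/4]$. As a function on the square, it is required to satisfy $\|g_0\|_{B^s_{r,q}}<H$ and $\sup g_0<M$. The choice $g_0\equiv1$ is always possible.

**Lemma 2.5.** *Let $F_j$ be finitely many smooth functions with disjoint supports in $[1/4,3/4]\times[0,1]$, such that $|F_j|\le1$ and $\int F_j=0$. Suppose that the support of $F_j$ has area $\lesssim\mu_j$, that $|\partial^\alpha F_j|\lesssim\lambda_j2^{j|\alpha|}$ for $|\alpha|\le k$, and that*
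$$\|(\lambda_j2^{js}\mu_j^{1/r})_j\|_q\lesssim1.\tag{2.4}$$
*Then $\mathcal A(g_0+\delta\sum_jF_j)\in\mathcal O_m$ for every sufficiently small constant $\delta\in(0,1/2]$.*

*Proof.* Put $c_j:=\lambda_j2^{js}\mu_j^{1/r}$. Then $\|F_j\|_r+2^{-jk}|F_j|_{k,r}\lesssim c_j2^{-js}$, and so
$$2^{ls}\mathcal K_l\Big(\sum_jF_j\Big)\lesssim\sum_{j\le l}2^{-(l-j)(k-s)}c_j+\sum_{j>l}2^{-(j-l)s}c_j .$$
By Young's inequality, $\sum_jF_j$ has bounded Besov norm. For small $\delta$, the function $g_0+\delta\sum_jF_j$ is therefore a density bounded by $M$ with norm at most $H$. ∎

**Fano's inequality** (see [20, Sect. 2.7]). *Suppose that $K\ge2$ probability measures have pairwise Kullback divergences at most $D$. Then every test between them has average error probability at least $1-(D+\ln2)/\ln K$.*

**Lemma 2.6.** *Suppose that $\mathcal F$ contains all the densities*
$$g_\omega=g_*+\sum_bh_{b,\omega_b},\qquad\omega_b\in\{1,\dots,K_b\},\quad K_b\ge4,$$
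*where $b$ runs over a finite set. Suppose that the sets $E_b:=\bigcup_i\{h_{b,i}\ne0\}$ are disjoint, that every $g_\omega$ is at least $1/2$ on them, and that $n\|h_{b,i}\|_2^2\le(\ln K_b)/32$. Then*
$$\mathcal R_n(\mathcal F)\ge2^{-p-2}\sum_b\min_{i\ne i'}\|h_{b,i}-h_{b,i'}\|_p^p .$$

*Proof.* Draw $\omega$ uniformly, and condition on all its coordinates except $\omega_b$. The remaining $K_b$ laws of the sample have pairwise divergences at most
$$2n\max_{i,i'}\|h_{b,i}-h_{b,i'}\|_2^2\le(\ln K_b)/4,$$
since the Kullback divergence is bounded by the $\chi^2$ divergence. By Fano's inequality, the hypothesis nearest to an estimator $\hat g$ in $L^p(E_b)$ is wrong with probability at least $1/4$. When it is wrong, $\|\hat g-g_\omega\|_{L^p(E_b)}$ is at least half the minimal separation. Now sum over $b$. ∎

## 3 Proofs of lower bounds

We prove the two parts of Theorem 1.1 separately. Fix $\psi,\beta\in C_c^\infty(0,1)$ with
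$$\psi\not\equiv0,\quad|\psi|\le1,\quad\int\psi=0,\qquad0\le\beta\le1,\quad\int\beta=\tfrac12 .$$
For an interval $I$, let $\psi_I$ and $\beta_I$ be their compositions with the increasing affine map from $I$ onto $[0,1]$.

**Theorem 3.1.** *For every $m\ge1$, $\mathcal R_n(\mathcal O_m)\gtrsim\Psi$.*

*Proof.* Fix $\epsilon_j\ge0$ with $\|\epsilon\|_q\le1$. For $j_0\le j\le j_1$, write $i:=j-j_0$ and put
$$\pi_j:=(2^{-js}/t_j)^r,\qquad S_j:=\lceil\epsilon_j^r\pi_jD_j\rceil .$$
Since $t_j\le a_j$, we have $\pi_jD_j\ge1$. By Remark 1.1, $\pi_j\lesssim2^{-i/2}$. Hence $S_j\lesssim2^{-i/2}D_j$.

Assign to each level $j$ an interval of length $2^{-i/4}/16$. These intervals can be placed disjointly in $[1/4,3/4]$. Divide the interval of level $j$ into $\lceil C_12^{j-i/4}\rceil$ equal pieces, each of length $\sim2^{-j}$. The products of these pieces with the groups of level $j$ give at least $C_12^{-i/4}D_j$ boxes. If $C_1$ is a large constant, we can form from them $S_j$ disjoint blocks of $\lceil2^{2+i/4}\rceil$ boxes each.

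To a box $I\times J$, attach the function $t_j\psi_I(x)\beta_{I'}(y)$, where $I':=\bigcup_{v\in J}I_v$. Let $\omega$ select one box in every block, and let $F_j$ be the sum of the selected functions of level $j$. Since $|I'|\gtrsim2^{-j}$, Lemma 2.5 applies with $\lambda_j=t_j$ and $\mu_j=S_j/D_j$. Indeed, (2.4) follows from (1.3) and
$$t_j2^{js}(S_j/D_j)^{1/r}\le\epsilon_j+t_j/a_j .$$

The corresponding perturbations $h=\delta t_j\mathcal A(\psi_I\beta_{I'})$ live on disjoint boxes of measure $\sim1/D_j$. They satisfy $|h|\le\delta t_j$ and $\|h\|_1\sim\delta t_j/D_j$. Therefore
$$n\|h\|_2^2\lesssim\delta^2(i+1),\qquad\|h\|_p^p\gtrsim\delta^pt_j^p/D_j .$$
For a small constant $\delta$, Lemma 2.6 yields
$$\mathcal R_n(\mathcal O_m)\gtrsim\sum_jS_jt_j^p/D_j\ge\sum_j\epsilon_j^rw_j .$$
Maximizing over $\epsilon$ and using (1.2) completes the proof. ∎

**Theorem 3.2.** *For $1\le m\le n^\gamma$, $\mathcal R_n(\mathcal U_m)\gtrsim\Psi+\Phi$.*

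*Proof.* The bound $\Psi$ follows from $\mathcal O_m\subset\mathcal U_m$. By Lemma 2.4, it remains to prove the bound $\Phi$ when $m>n^{1/(2s+2)}$.

We let blocks of categories choose their perturbations independently, and then sort the categories by their choices. Fixed buffer categories make the sorted array smooth.

**Allocation of categories.** Consider $O(\ln n)$ consecutive levels $j\ge j_*$, where $j_*\gtrsim\ln n$, and numbers $\rho_j$ with
$$1/L_j\le\rho_j\lesssim2^{-(j-j_*)/2}.\tag{3.1}$$
For a small constant $c>0$, define
$$N_j:=\lceil m/L_j\rceil,\qquad K_j:=\lceil c\rho_jL_j\rceil,\qquad S_j:=\lceil c\rho_jm\rceil,\qquad R_j:=\lceil\rho_j^{-1/2}\rceil .$$
For each $j$ and each $l\le K_j$, reserve a list of $N_j$ *entry* categories and a list of $N_j$ *exit* categories. For each $j$, reserve also $S_j$ *blocks* of $R_j$ categories each. All these sets can be chosen disjoint, because
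$$\sum_j(2K_jN_j+S_jR_j)\le\sum_j\Big(5c\rho_jm+c\rho_j^{1/2}m+\frac{4m}{L_j}+2\sqrt m\Big)\le m$$
for small $c$ and large $n$. Here we used (3.1) and $\ln L_j\gtrsim\ln n$. Likewise $K_j\le2^{j-1}$. Since $K_j\ge(c\rho_jL_j)^{1/2}$, we also have
$$\ln(K_jR_j)\ge\tfrac12\ln(cL_j)\gtrsim\ln n.\tag{3.2}$$

**The hypotheses.** Take amplitudes $\lambda_j\le1$ and profiles $\psi_{j,1},\dots,\psi_{j,K_j}$, specified below. In each block of level $j$, the index $\omega$ selects one *active* category and one profile for it. Such a block thus has $K_jR_j$ alternatives.

Given $\omega$, order the categories as follows. For each pair $(j,l)$ in turn, list its entry categories, then the active categories with profile $\psi_{j,l}$, then its exit categories. Put all remaining categories last. Let $\sigma_\omega(v)$ be the position of $v$, so that $v$ occupies $I_{\sigma_\omega(v)}$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On the interval occupied by the entry categories of $(j,l)$, let $\chi_{j,l}$ be the rescaled copy of $\chi$. Let it equal $1$ on the active categories that follow, the reflected copy of $\chi$ on the exit categories, and $0$ elsewhere. Its derivatives of order $a\le k$ are $O((m/N_j)^a)=O(2^{ja})$. Put
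$$F_j(x,y):=\lambda_j\sum_{l\le K_j}\psi_{j,l}(x)\chi_{j,l}(y),\qquad g_\omega(x,v):=\mathcal A\Big(g_0+\delta\sum_jF_j\Big)(x,\sigma_\omega(v)).$$
The support of $F_j$ projects onto a set of $y$ of length at most $(2K_jN_j+S_j)/m\lesssim\rho_j$.

For an entry or exit category $v$, the function $g_\omega(\cdot,v)$ does not depend on $\omega$, since changing $\omega$ only translates its ramp by a multiple of $1/m$. For an active category it equals $g_0+\delta\lambda_j\psi_{j,l}$, and for any other category it equals $g_0$. Thus $g_\omega$ has the form required in Lemma 2.6, with perturbations
$$h(x,v)=\delta\lambda_j\psi_{j,l}(x)1_{\{v=v_0\}},\qquad v_0\text{ in the block},\quad l\le K_j .$$
In each case below, $n\|h\|_2^2\le\delta^2\ln n$. By (3.2), Lemma 2.6 therefore applies for small $\delta$, once (2.4) has been verified.

**The first term of $\Phi$.** Use a single level, the largest $j$ with $2^{js}\sqrt\eta\le1$. Take $\rho_j=1$ and $\lambda_j=\sqrt\eta$. Then $j\gtrsim\ln n$, and (2.4) holds with $\mu_j=1$.

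Let $\psi_{j,l}:=\sum_I\pm\psi_I$, where $I$ runs over the $2^{j-1}$ dyadic intervals of length $2^{-j}$ in $[1/4,3/4]$. The signs form the $l$th row of a Hadamard matrix of order $2^{j-1}$. Two rows differ in half of their entries, so distinct perturbations in a block satisfy $\|h-h'\|_p^p\gtrsim\eta^{p/2}/m$. As $S_j\ge cm$, we get $\mathcal R_n(\mathcal U_m)\gtrsim\eta^{p/2}$.

**The other two terms.** Take $\lambda_j=\bar t_j$. Let the profiles be the functions $\psi_I$ for $K_j$ distinct dyadic intervals $I\subset[1/4,3/4]$ of length $2^{-j}$. Now $\mu_j=2^{-j}\rho_j$. The perturbations have disjoint supports, and $\|h\|_p^p\sim\bar t_j^{\,p}2^{-j}/m$. So, for levels $j\le j_3$ satisfying (3.1),
$$\big\|(\bar t_j2^{j(s-1/r)}\rho_j^{1/r})_j\big\|_q\lesssim1\quad\Longrightarrow\quad\mathcal R_n(\mathcal U_m)\gtrsim\sum_j\bar t_j^{\,p}2^{-j}\rho_j.\tag{3.3}$$
Note that $j_2\gtrsim\ln n$. The single level $j=j_2$ with $\rho_j=1$ satisfies the premise and gives the bound $\eta\bar t_{j_2}^{\,p-2}$.

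For the last term we may assume $j_2<j_3$, so that $s>1/r$. Given $\epsilon_j\ge0$ with $\|\epsilon\|_q\le1$, put
$$\rho_j:=\max\big\{1/L_j,\ \epsilon_j^r(2^{-js_1}/\bar t_j)^r\big\},\qquad j_2\le j<j_3 .$$
From $\bar t_j\le a_j$ and Remark 1.1,
$$1/L_j\le(2^{-js_1}/\bar t_j)^r\lesssim2^{-(j-j_2)/2},$$
so (3.1) holds. Moreover, $\bar t_j2^{js_1}\rho_j^{1/r}\le\epsilon_j+\bar t_j/a_j$. By (1.3) and (3.3), $\mathcal R_n(\mathcal U_m)\gtrsim\sum_j\epsilon_j^r\bar w_j$. An application of (1.2) completes the proof. ∎

## 4 Proofs of upper bounds

We treat the ordered class first, then the unordered class, and finally evaluate the rates.

*Proof of Theorem 1.2.* Apply Lemma 2.2 with $i=j_0$. Since $t_{j_0}^p\le w_{j_0}$,
$$\sup_{g\in\mathcal O_m}E\|\hat g^{\,j_0}-g\|_p^p\lesssim t_{j_0}^p+\Psi\lesssim\Psi.\tag{4.1}$$

For $\hat g^{\rm ord}$ there are at most $n$ candidates, so Lemma 2.3 applies with $\varepsilon=\ln n/n$. By (4.1), $ER^p\lesssim\Psi$. Also $\varepsilon\lesssim2^{j_0}/n\le t_{j_0}^2$, so $\varepsilon^{p/2}\lesssim\Psi$. This settles the case $p\le2$.

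Let $p>2$. By (1.4), the thresholds of $\bar g^{\rm ord}$ satisfy $\lambda_{j_1}\sim t_{j_1}\sim a_{j_1}$. Hence $j^*=j_1+O(1)$ in Lemma 2.2. Take $i=j^*$ there, and put $\theta:=C_0\lambda_{j^*}\sim t_{j_1}$. Then
$$E\|(|\bar g^{\rm ord}-g|-\theta)_+\|_p^p\lesssim\varepsilon^{p/2},\qquad\varepsilon\theta^{p-2}\sim t_{j_1}^p/D_{j_1}\le w_{j_1}.$$
Every term in Lemma 2.3 is therefore $O(\Psi)$. ∎

*Proof of Theorem 1.3.* There are at most $n\cdot m!\le n^{2m}$ candidates, so Lemma 2.3 applies with $\varepsilon=\eta$. For $g\in\mathcal U_m$, some permutation $\sigma$ makes the density of $(X,\sigma(Y))$ a member of $\mathcal O_m$. By (4.1),
$$ER^p\le E\|\hat g^{\,j_0,\sigma}-g\|_p^p\lesssim\Psi .$$
This proves the theorem for $p\le2$.

Let $p>2$. The estimator $\bar g^{\rm un}$ commutes with relabelling, so its bound in Lemma 2.2 holds on all of $\mathcal U_m$. With $i=j_2$ and $\theta:=C_0\bar t_{j_2}$, it reads
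$$E\|(|\bar g^{\rm un}-g|-\theta)_+\|_p^p\lesssim\eta^{p/2}+\|(\bar w_j)_{j_2\le j<j_3}\|_\kappa\le\Phi .$$
Since also $\eta\theta^{p-2}\lesssim\Phi$, Lemma 2.3 gives the result. ∎

Both corollaries use the identities
$$w_j=\Big(\frac{j-j_0+1}n\Big)^{\frac{p-r}2}\times\begin{cases}2^{j(p-r(s+1))},&2^j\le m,\\ m^{\frac{p-r}2}\,2^{j(p-p_*)/2},&2^j\ge m,\end{cases}\qquad\bar w_j=\eta^{\frac{p-r}2}2^{j(p-p_*)/2}.\tag{4.2}$$

*Proof of Corollary 1.1.* For fixed $m$, Remark 1.1 gives $2^{j_0}\sim n^{1/(2s+1)}$, $a_j\sim2^{-js_1}$ and $2^{j_1}\sim(n/\ln n)^{1/(2s_1+1)}$. By (4.2) and (1.4):

- if $p<p_*$, then $\Psi\sim w_{j_0}\sim2^{-j_0sp}$;
- if $p=p_*$, then $\Psi\sim(\ln n/n)^{sr}(\ln n)^{1/\kappa}$;
- if $p>p_*$, then $\Psi\sim w_{j_1}\sim2^{-j_1(s_1(p-r)+sr)}$.

These are the stated rates. It remains to pass between $\mathcal S$ and $\mathcal O_m$.

The functions $u(\cdot,v)$ are linearly independent. So they have linear combinations $u_v^*$ with $f(x,v)=\int f_*(x,y)u_v^*(y)\,dy$. Through this formula,
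$$f_*\mapsto G(x,y):=2m\sum_v\beta_{I_v}(y)f(x,v)$$
extends to a bounded linear map from $L^r(\mathbb R^2)$ and $W^k_r(\mathbb R^2)$ to the same spaces on the square. By interpolation, it is bounded on $B^s_{r,q}$. For $f\in\mathcal S$, the function $G$ is a density with $G\le2mM$ and $\mathcal AG=mf$. As $\|\hat f_*-f_*\|_p\lesssim\|\hat g^{\rm ord}-g\|_p$, Theorem 1.2 gives the upper bound.

For the lower bound, run the proof of Theorem 3.1 with a fixed $g_0\in C_c^\infty(0,1)$. Choose $\zeta\in C_c^\infty(0,1)$ equal to $1$ on the support of $g_0$. The map
$$G\mapsto m^{-1}\zeta(x)\sum_vu(y,v)\mathcal AG(x,v)$$
is bounded into $B^s_{r,q}(\mathbb R^2)$, again by interpolation. It sends each hypothesis to its function $f_*$. So the hypotheses belong to $\mathcal S$ when $H$ and $M$ are large. Any estimator $\tilde f_*$ defines $\hat g(x,v):=m\int\tilde f_*(x,y)u_v^*(y)\,dy$, and $\|\hat g-g\|_p\lesssim\|\tilde f_*-f_*\|_p$. The lower bound therefore carries over. ∎

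*Proof of Corollary 1.2.* By Theorems 1.1 and 1.3, it suffices to evaluate $\Psi+\Phi$. Remark 1.1 gives
$$2^{j_2}\sim\eta^{-\frac1{2s_1+1}},\qquad2^{j_3}\sim\min\Big\{\eta^{-\frac1{2s_2+1}},\ (m^{2/r}/\eta)^{\frac1{2s_1+1}}\Big\},\qquad\eta\bar t_{j_2}^{\,p-2}\sim\bar w_{j_2}\sim\eta^{p\alpha_1}.\tag{4.3}$$
Also $t_j\lesssim\bar t_j$ for $j_0\le j\le j_1$, and hence $j_3\le j_1+O(1)$.

Let $p<p_*$. Then $\bar w_j$ decreases geometrically, so $\Phi\sim\eta^{p/2}+\eta^{p\alpha_1}$. If $p<r(s+1)$ or $m\le m_0$, then (4.2) gives $\Psi\sim w_{j_0}\sim2^{-j_0sp}$, which is the first formula for $\Psi$.

In the remaining case with $p<p_*$, we have $2^{j_0}\sim m_0$. From $t_{j_1}\sim a_{j_1}$ and (1.4), $\min\{m,2^{j_1}\}\sim\bar m$. By (4.2), $w_j$ increases up to the level where $2^j\sim\bar m$. The increase is geometric if $p>r(s+1)$, and polynomial over $\sim\ell$ levels if $p=r(s+1)$. Any later terms decay geometrically, up to a polynomial factor. This gives the second formula for $\Psi$.

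Let $p=p_*$. Then $w_j\lesssim\bar w_j=\eta^{sr}$ for $j_0\le j\le j_1$, so $\Psi+\Phi\lesssim\eta^{sr}(\ln n)^{1/\kappa}$. If $m\le m_0$, then $w_j\sim\eta^{sr}$ on the upper half of $[j_0,j_1]$, which contains $\sim\ln n$ levels. If $m>m_0$, then $j_3-j_2\sim\ln n$ by (4.3). In both cases the reverse inequality follows.

Let $p>p_*$. Both sequences increase geometrically, so
$$\Psi\sim a_{j_1}^{p-r}2^{-j_1sr}\lesssim a_{j_3}^{p-r}2^{-j_3sr}\sim\bar w_{j_3}\sim\Phi .$$
Substituting (4.3) into (4.2), and using $r(2s_1+1)=p_*-2$, gives the stated minimum. ∎
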